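# A Limit to Ergodic Sensitivity Analysis: A Noise Parameter and One Point of Discontinuity in Dimension $r\ge3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner and Yang showed that the ergodic cost of a stable nondegenerate diffusion with continuous coefficients is differentiable in a drift parameter, and that the derivatives for the Euler approximations converge to the true derivative. We show that both conclusions can fail completely in dimension $r\ge3$ if the parameter is the level of an added noise and the covariance is discontinuous at one point.

The covariance is $a(x)+\alpha I$, where $a$ is diagonal, uniformly elliptic and smooth off the origin. We fix a smooth stable drift and a bounded continuous cost rate, both vanishing on the unit ball. Then every continuous function on a fixed short parameter interval, with values in a fixed interval, is exactly the ergodic cost for some such $a$. The ellipticity constant depends only on $r$. The ergodic costs of the Euler chains are continuously differentiable and converge uniformly to the prescribed function. Yet, along a sequence of step sizes, their derivatives become unbounded in both directions on every subinterval. For Lipschitz cost rates, such arbitrary dependence on $\alpha$ is impossible if $a$ is continuous or if $r=2$.

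**Key words:** sensitivity analysis, parametric derivatives of invariant measures, Euler approximation, discontinuous covariance, reiterated homogenization.

**AMS #:** 60J60, 65C30, 35B27, 93E20

## 1. Introduction

A gradient method for minimizing an ergodic cost by simulation rests on two facts. The cost must have a derivative, and the derivative for the simulated model must be close to it. Kushner and Yang [1] obtain both for

$$dx=b(x,\alpha)dt+\sigma(x)dw,\qquad x\in R^r. \tag{1.1}$$

They assume stability and nondegeneracy, but no smoothness in $x$ beyond continuity, and they emphasize that their method is suited to nonsmooth dynamics. Their parameter is confined to the drift, since their estimator comes from a Girsanov transformation. The two conclusions themselves make no reference to that transformation. One might therefore expect them to survive when the parameter enters the noise and the coefficients are rough. This paper shows that they do not.

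Consider the simplest noise parameter:

$$dx=b(x)dt+[a(x)+\alpha I]^{1/2}dw,\qquad \alpha\in A_0=[0,\alpha_1]. \tag{1.2}$$

Let $\mu(\alpha)$ be the invariant measure and $\bar k(\alpha)=\langle\mu(\alpha),k\rangle$ the ergodic cost. Let $\bar k^\Delta(\alpha)$ be the ergodic cost of the Euler chain with step $\Delta$.

Fix $r\ge3$, and fix $b$ and $k$ as in (A2.1)–(A2.2) below. We find $\Lambda$, $\alpha_1>0$ and an interval $J$ with the following property. For *every* continuous $g:A_0\to J$ there is a diagonal $a$, with entries in $[1/\Lambda,\Lambda]$ and smooth off the origin, such that:

- (1.2) is well posed and $\bar k=g$;
- $\bar k^\Delta\to g$ uniformly as $\Delta\to0$;
- for some $\Delta_j\to0$, the derivative of $\bar k^{\Delta_j}$ takes values above $j$ and below $-j$ on every subinterval of length $1/j$.

Thus the cost can be nowhere differentiable. It can also be linear and increasing while the local minima of the simulated costs become dense. As a corollary, even for $C^\infty$ covariances, the cost has no modulus of continuity that is uniform under fixed ellipticity bounds.

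**Earlier work.** Differentiability of invariant measures with a parameter in the covariance is proved in [2], [3], [4], under conditions which include continuity in $x$. Results for Markov chains such as [5] apply to the Euler chain at a fixed $\Delta$. The discretization error of the likelihood ratio method for smooth coefficients is studied in [6].

The closest negative results are those of Nadirashvili [7] and Safonov [8]. In dimension $r\ge3$ they construct two sequences of smooth uniformly elliptic coefficients with the same almost everywhere limit, whose solutions have different limits. The idea of producing instability by homogenization on many scales comes from that work. Here the perturbation is the constant $\alpha I$, and every equation in the family is well posed, in agreement with Krylov's theorem on one-point discontinuities [9]. It is also known that second derivative estimates fail for discontinuous coefficients [10], and Le, Sun and Tran [11] recently showed that even $W^{1,1}$ estimates fail in dimension three. These facts obstruct the usual proof of differentiability, but do not determine which cost functions can occur. I know of no earlier result which does so.

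**The method.** A medium made of thin layers of two covariances behaves like an explicit nonlinear mean of them. With three coordinates available, such means can be composed into a bistable amplifier and then into logical gates. All the gates use a fixed stock of covariances, so the ellipticity does not deteriorate with the size of the circuit. A circuit can read $\alpha$ to any precision and change the local speed of the process accordingly. It can also tell the diffusion from its Euler chain. On the finest layers the diffusion sees a harmonic mean, while the chain steps over them and sees an arithmetic mean.

Section 2 gives estimates which depend on the covariance only through its ellipticity. The circuits are built in Section 3 and converted into smooth coefficients in Section 4. The main theorem is in Section 5. Section 6 shows that the continuity of $g$, the discontinuity of $a$ and the third dimension are all needed.

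## 2. Stability and Ergodic Properties

Let $B(\rho)=\{|x|<\rho\}$, let $\|f\|_m$ be the $C^m$ norm, and write $M:N=\operatorname{trace}MN$. "Smooth" means $C^\infty$. In this section $r\ge2$. We use the following assumptions.

**A2.1.** *$b$ is smooth, $b=0$ on $B(1)$, and $b(x)=-x$ for $|x|\ge2$.*

**A2.2.** *$k$ is bounded, continuous, nonnegative and not identically zero, and $k=0$ on $B(1)$.*

**Remark on (A2.1).** For any bounded covariance, the stability conditions (A2.3) and (A6.1) of [1] hold with $V(x)=|x|^2$. Slow recurrence plays no part in the example.

Fix $\Lambda\ge1$. A Borel field $M(x)$ of symmetric matrices is *admissible* if its eigenvalues lie in $[1/\Lambda,\Lambda+1]$. Put $\mathcal L_Mf=\frac12M:f_{xx}+b'f_x$, and consider

$$dx=b(x)dt+M^{1/2}(x)dw, \tag{2.1}$$

$$X_{n+1}=X_n+\Delta b(X_n)+M^{1/2}(X_n)[w(n\Delta+\Delta)-w(n\Delta)]. \tag{2.2}$$

For $0<\Delta\le1$, let $\mathcal I(M,\Delta)$ be the set of invariant probabilities of (2.2). Let $\mathcal I(M,0)$ be the set of marginals of stationary weak solutions of (2.1).

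**Lemma 2.1.** *Assume (A2.1). There are constants $K$ and $K_\rho$, $0<\rho\le1$, such that for all admissible $M$, $0\le\Delta\le1$, $\nu\in\mathcal I(M,\Delta)$ and $f\in C_c^3$,*

$$\langle\nu,|x|^2\rangle\le K, \tag{2.3}$$

$$|\langle\nu,\mathcal L_Mf\rangle|\le K\sqrt\Delta\,\|f\|_3, \tag{2.4}$$

$$\nu(B(\rho))\le K\rho+K_\rho\sqrt\Delta, \tag{2.5}$$

$$|\langle\nu,f\cos(2\pi x_i/\varepsilon)\rangle|\le K\varepsilon\Delta^{-1/2}\|f\|_1\qquad(\Delta,\varepsilon>0). \tag{2.6}$$

*For $\Delta=0$, the $\nu$-measure of each open ball has a positive lower bound independent of $M$ and $\nu$.*

**Proof.** Below, $C$ denotes constants independent of $M$, $\Delta$ and $\rho$. Since $b(x)+x$ is bounded,

$$\mathcal L_M|x|^2\le-|x|^2+C,\qquad E_x|X_1|^2\le(1-\Delta)|x|^2+C\Delta. \tag{2.7}$$

These give (2.3).

For $\Delta=0$, (2.4) follows from Itô's formula. For $\Delta>0$, expand $f(X_1)$ about $x+\Delta b(x)$, and then expand the result about $x$. This gives

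$$|E_xf(X_1)-f(x)-\Delta\mathcal L_Mf(x)|\le C\Delta^{3/2}\|f\|_3(1+|x|^2).$$

Integrate with respect to $\nu$ to get (2.4).

Let $F$ be smooth and even, with $F(0)=0$ and $I_{[-\rho,\rho]}\le F''\le I_{[-2\rho,2\rho]}$. Fix $0\le\zeta\in C_c^\infty$ equal to one on $B(1)$, and put $f_\rho(x)=F(x_1)\zeta(x)$. Since $|F'|\le2\rho$,

$$|f_\rho|\le C\rho,\qquad \mathcal L_Mf_\rho\ge(2\Lambda)^{-1}I_{B(\rho)}-C\rho. \tag{2.8}$$

Now (2.4) gives (2.5).

If $\Delta>0$, then $\nu$ is a mixture of Gaussian laws with covariances at least $(\Delta/\Lambda)I$. Each first derivative of its density therefore has $L^1$ norm at most $(\Lambda/\Delta)^{1/2}$. Integration by parts gives (2.6).

Finally, take a ball $B$ with center $z$. By (2.3), choose $R$ so that $\nu\{|x-z|\le R/2\}\ge1/2$ for all the measures in question. Put $y=x-z$ and $e=(R^2-|y|^2)^+$. For $N\ge4$,

$$\mathcal L_Me^N=Ne^{N-2}\big[2(N-1)y'My-e(\operatorname{trace}M+2b'y)\big].$$

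For large $N$ this is at least $e^{N-2}-C_BI_B$, uniformly in $M$. Apply (2.4) with $\Delta=0$. Q.E.D.

By (2.8) and Itô's formula, every solution of (2.1) satisfies

$$E\int_0^TI_{B(\rho)}(x(t))dt\le C\rho(1+T). \tag{2.9}$$

**Lemma 2.2.** *Assume (A2.1). Let admissible $M_n$ converge locally uniformly off the origin to an admissible $M$ which is continuous off the origin. Solutions of (2.1) for $M_n$ with tight initial laws are tight, and their limit points solve (2.1) for $M$.*

**Proof.** Tightness follows from the bounds on the coefficients. Since $B(\rho)$ is open, a limit inherits (2.9), and so spends no time at the origin. For $f\in C_c^\infty$, the path functional $\int_0^t\mathcal L_Mf(x(s))ds$ is then almost surely continuous under the limit law. By (2.9), replacing $M_n$ by $M$ in the martingale identity for the $n$th process causes an error which tends to zero. Hence that identity passes to the limit. Q.E.D.

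**Uniqueness of the invariant measures.** Suppose that $M$ is smooth off the origin and (2.1) is well posed. By (2.5), an invariant probability does not charge the origin. By elliptic regularity and Harnack's inequality, it has a smooth positive density elsewhere. Two distinct invariant probabilities would give two mutually singular ones, through the Jordan decomposition of their difference. So there is at most one.

If $M$ is smooth everywhere, then (2.1) is well posed and, by (2.7), has an invariant probability $\mu_M$. Echeverría's theorem [12, Theorem 4.9.17] says that a probability $\nu$ with $\langle\nu,\mathcal L_Mf\rangle=0$ for all $f\in C_c^\infty$ is the marginal of a stationary solution. Thus these equations characterize $\mu_M$.

For $M=a+\alpha I$ and fixed $\Delta\in(0,1]$, the chain (2.2) has the following properties.

- It satisfies the geometric drift condition (2.7).
- Its transition density is bounded below on compact sets, uniformly in $\alpha$.
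- Its kernel is continuously differentiable in $\alpha$ in the operator norm with weight $1+|x|^2$, as one sees by differentiating the Gaussian density twice.

By [5, Theorem 2.3], these three properties imply that the invariant probability exists, is unique, and is continuously differentiable in the weighted variation norm. In particular, $\bar k^\Delta\in C^1(A_0)$.

The next lemma says that finitely many test functions determine the cost to a given accuracy.

**Lemma 2.3.** *Assume (A2.1)–(A2.2). Let $P$ be a compact metric space. Let $M(x,p)$ be jointly continuous, and smooth and admissible for each $p\in P$. Then $\mu_{M(p)}$ is weakly continuous in $p$. For each $\eta>0$ there are a finite $\mathcal F\subset C_c^\infty$ and $\theta>0$ such that, for all $p$ and all probabilities $\nu$ satisfying (2.3),*

$$\max_{f\in\mathcal F}|\langle\nu,\mathcal L_{M(p)}f\rangle|\le\theta\quad\Longrightarrow\quad|\langle\nu-\mu_{M(p)},k\rangle|<\eta .$$

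**Proof.** The pairs $(p,\nu)$ form a compact space, on which the functions $\langle\nu,\mathcal L_{M(p)}f\rangle$ are continuous. Their common zero set is the graph of $p\mapsto\mu_{M(p)}$. The graph is therefore closed, which gives the continuity. The set where $|\langle\nu-\mu_{M(p)},k\rangle|\ge\eta$ is compact and misses the graph. It is covered by the open sets $\{|\langle\nu,\mathcal L_{M(p)}f\rangle|>\theta\}$, for $f\in C_c^\infty$ and $\theta>0$. Take a finite subcover. Q.E.D.

## 3. Laminates

In Sections 3–5, $r\ge3$. Let $P=[0,\alpha_1]\times\{0,1\}$, where $\alpha_1\le1$, and write $p=(\alpha,s)$. The value $s=1$ will correspond to the diffusion, and $s=0$ to the Euler chain. We identify diagonal matrices with vectors and write $\mathbf 1=(1,\dots,1)$.

**Definition.** A *material* is a continuous map $X:P\to(0,\infty)^r$. Let $Z_0$ be the compact convex set of pairs $z=(D,\psi)\in R^r\times R^r$ with $D_i\pm\psi_i\in[1/\Lambda,\Lambda]$ for all $i$. The *basic materials* are

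$$S_0(z,p)_i=\big[(D_i+\alpha)^2-s\psi_i^2\big]^{1/2},\qquad z\in Z_0. \tag{3.1}$$

For a *direction* $n\in\{0,1\}^r$, $n\ne0$, put $\ell_n(X)=\sum n_iX_i$. The *lamination* of $X$ and $Y$ with weight $t\in[0,1]$ is

$$[X,Y]_{n,t}=\frac{tX/\ell_n(X)+(1-t)Y/\ell_n(Y)}{t/\ell_n(X)+(1-t)/\ell_n(Y)}. \tag{3.2}$$

A *laminate* is a material obtained from basic ones by finitely many laminations whose directions and weights do not depend on $p$.

Laminates have entries in $[1/\Lambda,\Lambda+1]$, and a permutation of the coordinates of a laminate is again a laminate. The operation (3.2) averages both $X/\ell_n(X)$ and $1/\ell_n(X)$. By repeating it, we can laminate any finite number of materials with prescribed weights.

Describe the ray through $X$ by the coordinates

$$u=\frac{X_1-X_2}{X_1+X_2},\qquad v=\frac{(X_3,\dots,X_r)}{X_1+X_2}.$$

Lamination in the direction $e_1+e_2$ averages $(u,v)$. In this section, vector norms are $\ell^1$ norms. Define

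$$Q=\{|u|\le9/10,\ v\ge0,\ |v|\le r\},\qquad H(u)=\frac{8u}{5(1+u^2)}.$$

**Lemma 3.1.** *For each $\eta>0$, if $\Lambda$ is large enough, there is an operation $X\mapsto\mathcal AX$ with the following properties. It consists of finitely many laminations of copies of $X$ and of fixed basic materials. It acts on the coordinates by a map $(u,v)\mapsto\Phi(u,v,\alpha)$. On $Q\times[0,1]$, the difference $\Phi(u,v,\alpha)-(H(u),0)$ is bounded by $\eta$ and has Lipschitz constant at most $\eta$.*

**Proof.** The ray through (3.2) depends only on the rays through $X$ and $Y$, so positive factors can be ignored. For a positive vector $D$ and $N\ge1$, laminate $X$ with $ND+\alpha\mathbf 1$ in direction $e_i$, using $t=1/(1+D_i)$. The result is proportional to

$$X+X_iD_i\,\frac{D+(\alpha/N)\mathbf 1}{D_i+\alpha/N}. \tag{3.3}$$

At $\alpha=0$, this is $(I+De_i')X$.

Let $\mathcal T$ be the closure of the set of positive multiples of finite products of such matrices. It is closed under products, and it contains $I+\lambda e_je_i'$ for all $i,j$ and $\lambda\ge0$. Taking $i=j$, we see that it contains all nonnegative diagonal matrices. Thus, within $\mathcal T$, we can rescale a coordinate, erase it, or add a positive multiple of it to another. It follows that $\mathcal T$ contains

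$$T_1X=(X_1,0,X_2,0,\dots,0),\qquad T_2X=(0,X_2,X_1,0,\dots,0),$$

$$T_3X=(X_1+X_2/9,\ X_2+X_1/9,\ 0,\dots,0).$$

For $T_1$, erase the coordinates after the second, add the second to the third, and erase the second. The matrix $T_2$ is obtained in the same way. For $T_3$, after the same initial erasure, add $1/9$ of the first coordinate to the second, multiply the first by $80/81$, and add $1/9$ of the second to the first.

Laminate $T_1X$ and $T_2X$ in direction $e_3$ with equal weights, and apply $T_3$. The result is proportional to $T_3(X_1/X_2,X_2/X_1,2,0,\dots,0)$, and hence to

$$(9X_1^2+X_2^2,\ X_1^2+9X_2^2,\ 0,\dots,0).$$

Its coordinates are $(H(u),0)$.

The coordinates produced by this procedure are rational functions of $(u,v)$ and of the entries of the three matrices. Their denominators are bounded away from zero when $(u,v)\in Q$ and the matrices are near $T_1,T_2,T_3$. Replace each $T_i$ by a close enough multiple of an actual product. This gives the required $C^1$ approximation at $\alpha=0$. By (3.3), the resulting map depends on $\alpha$ smoothly and only through $\alpha/N$. Take $N$ large, and then take $\Lambda$ large enough to include the finitely many basic materials used. Q.E.D.

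**Definition.** A *signal* is a laminate whose coordinates lie in $Q$ for every $p$. It is *high* at $p$ if $u>7/10$ there, and *low* if $u<-7/10$.

On $[-1,1]$, the function $H$ is odd and increasing, and $|H|\le4/5$. Also $H'\ge3/2$ on $[-1/10,1/10]$, and

$$H(u)-u=u(3/5-u^2)/(1+u^2)\ge1/200\quad\text{on }[1/10,7/10].$$

If $\eta\le1/400$, then $\mathcal A$ takes signals to signals with $|v|\le1$. It takes a value $u\ge1/10$ to at least $\min(u,7/10)+1/400$, and acts symmetrically on $u\le-1/10$. Consequently, for a signal $X$ and all $m\ge241$,

$$\mathcal A^mX\text{ is high where }u(X)\ge1/10,\text{ and low where }u(X)\le-1/10. \tag{3.4}$$

Thus $\mathcal A$ plays the part of the restoring organ in von Neumann's theory of unreliable circuits [13].

**Lemma 3.2.** *There are $\Lambda$ and $\alpha_1>0$, depending only on $r$, such that for any disjoint closed $F_0,F_1\subset P$ there is a signal with $|v|\le1$ which is low on $F_0$ and high on $F_1$.*

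**Proof.** *Step 1: an input which depends on $p$.* Let $Y$ be the basic material with $D=(5,1,\dots,1)$ and $\psi=(3,0,\dots,0)$. At $\alpha=0$, $u(Y)$ equals $2/3$ for $s=0$ and $3/5$ for $s=1$. In both cases its $\alpha$-derivative is nonzero. So there are $\alpha_1\le1/2$ and $\kappa\in(0,1]$ such that, on $P$, $u(Y)\in[1/2,7/10]$ and

$$|u(Y(p'))-u(Y(p))|\ge\kappa\,(|\alpha'-\alpha|+|s'-s|).$$

Put $N=10/\kappa$. For $|t|\le1/2$, define the signal

$$X^t=\big[Y,\ N(1+t,1-t,1,\dots,1)+\alpha\mathbf 1\big]_{e_1+e_2,\,1/4}.$$

Then $u(X^t)=\frac14u(Y)+\frac34Nt/(N+\alpha)$. In particular, $u(X^{-1/2})<-1/10$ and $u(X^{1/2})>1/10$.

Take $p\ne p'$, labeled so that $u(Y(p'))>u(Y(p))$. Let $\delta$ denote the value at $p'$ minus the value at $p$. For $X^t$ we have $\delta u\ge\kappa(|\delta\alpha|+|\delta s|)/8$. Also, $v(X^t)$ is Lipschitz in $p$, uniformly in $t$. Hence there is $C_0\ge1$, independent of $t,p,p'$, such that

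$$\delta u>0,\qquad|\delta v|+|\delta\alpha|\le C_0\,\delta u. \tag{3.5}$$

Fix $\mathcal A$ by using $\eta=\min\{1/400,\ 1/(4+4C_0)\}$ in Lemma 3.1.

*Step 2: separation of two points.* Suppose that a signal satisfies (3.5), and that $|u|\le1/10$ at both $p$ and $p'$. After an application of $\mathcal A$, the new differences satisfy

$$\delta u_{\rm new}\ge\tfrac32\delta u-\eta(1+C_0)\delta u\ge\tfrac54\delta u,\qquad|\delta v_{\rm new}|\le\tfrac14\delta u. \tag{3.6}$$

So (3.5) continues to hold.

Let $I_\pm$ be the set of $t$ such that $\pm u(\mathcal A^mX^t(p))>1/10$ for some $m\ge0$. These sets are nonempty and open in $[-1/2,1/2]$, and they are disjoint by (3.4). Hence $I_-$ has a relative boundary point $t_0$, which belongs to neither set. At $p$, every iterate $\mathcal A^mX^{t_0}$ has $|u|\le1/10$. By (3.6), the same cannot be true at $p'$. At the first $m$ for which it fails, we still have $\delta u>0$, so $u>1/10$ at $p'$.

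This last inequality persists for $t$ near $t_0$. Choose such a $t$ in $I_-$. By (3.4), a sufficiently late iterate is low at $p$ and high at $p'$. Exchanging the first two coordinates reverses the roles of the two points.

*Step 3: separation of closed sets.* Given two signals, laminate them and $(6,1,\dots,1)+\alpha\mathbf 1$ in direction $e_1+e_2$, with equal weights. The third material has $u\in(3/5,4/5)$. If at least one of the two signals is high, the average has $u>(0.7-0.9+0.6)/3>1/10$. If both are low, it has $u<(-1.4+0.8)/3<-1/10$.

Applying $\mathcal A^{241}$ gives an OR gate: the output is high where either input is high, and low where both are low. By symmetry there is an AND gate, whose output is low where either input is low, and high where both are high.

Now argue as in the lattice proof of the Stone–Weierstrass theorem. We may suppose both sets nonempty, since otherwise $\mathcal A^{241}X^{\pm1/2}$ will do. Fix $p'\in F_1$. By Step 2 and compactness, there are finitely many signals, all high at $p'$, whose open sets of low points cover $F_0$. Their AND is low on $F_0$ and high near $p'$. Cover $F_1$ by finitely many of these neighborhoods and take the OR. A final application of $\mathcal A$ ensures $|v|\le1$.

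The basic materials used belong to a fixed finite list or to the compact family in Step 1. Thus one $\Lambda$ serves for all $F_0,F_1$. Q.E.D.

**Theorem 3.1.** *For $r\ge3$ there are $\Lambda$, $\alpha_1\in(0,1]$ and $c\in(0,1/2)$, depending only on $r$, such that for every continuous $h:P\to[-c,c]$ the material*

$$\frac{1+\alpha}{1+h(p)}\,\mathbf 1 \tag{3.7}$$

*is a uniform limit of laminates. This remains true if $\alpha_1$ is decreased.*

**Proof.** Let $\Lambda_1$ be the constant of Lemma 3.2, and let $X$ be a signal given by that lemma. Put $\beta=\beta_0+\alpha$ and form $[X,\beta\mathbf 1]_{e_1,1/2}$. Laminate its $r$ cyclic permutations in direction $\mathbf 1$, with equal weights. The result is $m^{-1}\mathbf 1$, where

$$m=\frac{r(1/X_1+1/\beta)}{R+r},\qquad R=\frac{\sum_i X_i}{X_1}=\frac{2(1+|v|)}{1+u}.$$

We have $R<3$ where $X$ is high, and $R>6$ where it is low. Hence

$$m\ge c_1=\frac r{(\beta_0+\alpha_1)(r+3)}\ \text{ on }F_1,\qquad m\le c_0=\frac{r(\Lambda_1+1/\beta_0)}{r+6}\ \text{ on }F_0 .$$

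Choose $\beta_0$ small, and then decrease $\alpha_1$, so that $c_0<c_1$. Increase $\Lambda$ so that $\beta\mathbf 1$ is basic. These choices do not depend on $F_0,F_1$.

Let $\mathcal K\subset C(P)$ be the set of positive $m$ such that $m^{-1}\mathbf 1$ is a laminate. It is uniformly bounded, and it is convex by (3.2). Let $\lambda=\lambda^+-\lambda^-$ be the Jordan decomposition of a finite signed measure on $P$. There are disjoint compact sets $F_1,F_0$ carrying all but an arbitrarily small part of $\lambda^+,\lambda^-$, respectively. Therefore, for every continuous $m_0:P\to[c_0,c_1]$,

$$\sup_{m\in\mathcal K}\langle\lambda,m\rangle\ge c_1\lambda^+(P)-c_0\lambda^-(P)\ge\langle\lambda,m_0\rangle .$$

By the Hahn–Banach theorem, $m_0$ is in the closure of $\mathcal K$. This conclusion survives a decrease of $\alpha_1$, since $m_0$ can be extended to the larger set with the same range.

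Multiplying $\alpha$ and all pairs $(D,\psi)$ by one positive constant multiplies every laminate by that constant. After changing $\Lambda$ and $\alpha_1$, we can therefore suppose that $c_0<1<c_1$. For small $c$ and $\alpha_1$, the function $m_0=(1+h)/(1+\alpha)$ then takes values in $[c_0,c_1]$. Q.E.D.

## 4. Approximation of Laminates by Smooth Coefficients

Fix the constants of Theorem 3.1. Let $\mathcal D$ be the set of Borel diagonal fields with entries in $[1/\Lambda,\Lambda]$. In this section, $a\in\mathcal D$ is smooth and equals $I$ on a bounded open set $U$. Let $\phi\in C_c^\infty(U)$ with $0\le\phi\le1$, and let $h:P\to[-c,c]$ be continuous. Define

$$M(x,p)=\frac{a(x)+\alpha I}{1+\phi(x)h(p)}. \tag{4.1}$$

On $U$, this is the lamination of (3.7) and $(1+\alpha)\mathbf 1$ with weight $\phi(x)$, in any direction. In particular it is admissible. We will imitate it by a field $\hat a(x)+\alpha I$ in which $\hat a$ does not depend on $p$.

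Call a function of $(x,p)$ *regular* if it is smooth in $x$ and all its $x$-derivatives, including the function itself, are jointly continuous. A *modification* of a function is a regular function which agrees with it for $x$ outside a compact subset of $U$.

**A perturbed test function.** The following computation is the standard one of periodic averaging [14], [15]. Let $\Gamma(x,y,p)$ be positive, diagonal, regular in $((x,y),p)$, and of period one in $y\in R$. Suppose that it does not depend on $y$ when $x$ is outside a compact subset of $U$. For a direction $n$, put

$$\bar\Gamma=\int_0^1\frac{\Gamma}{\ell_n(\Gamma)}dy\Big/\int_0^1\frac{dy}{\ell_n(\Gamma)}.$$

For regular $f$, the right side of

$$\chi_{yy}=(\bar\Gamma-\Gamma):f_{xx}\big/\ell_n(\Gamma)$$

has mean zero in $y$. Let $\chi$ be the periodic solution with mean zero. Then $f^\varepsilon=f+\varepsilon^2\chi(x,n'x/\varepsilon,p)$ is a modification of $f$. Since $f^\varepsilon_{xx}=f_{xx}+\chi_{yy}nn'+O(\varepsilon)$ and $\Gamma:nn'=\ell_n(\Gamma)$,

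$$\mathcal L_{\Gamma(x,n'x/\varepsilon,p)}f^\varepsilon-\mathcal L_{\bar\Gamma}f=O(\varepsilon),\quad\text{uniformly in }(x,p). \tag{4.2}$$

**Lemma 4.1.** *Assume (A2.1). Let $\mathcal F\subset C_c^\infty$ be finite and let $\theta>0$. There is a smooth $z:R^r\to Z_0$, equal to $(a,0)$ outside a compact subset of $U$, such that each $f\in\mathcal F$ has a modification $\tilde f$ with*

$$|\mathcal L_{S_0(z(x),p)}\tilde f-\mathcal L_{M(p)}f|\le\theta\quad\text{on }R^r\times P.$$

**Proof.** Let $n_0,n_1,\dots$ list each direction infinitely often. Define the convex sets $Z_{m+1}=Z_m\times Z_m\times[0,1]$ and the maps

$$S_{m+1}((z^1,z^2,t),p)=[S_m(z^1,p),S_m(z^2,p)]_{n_m,t}.$$

Every laminate equals $S_m(z,\cdot)$ for some $m$ and $z\in Z_m$. The material $(1+\alpha)\mathbf 1$ is represented by $z_0^*=(\mathbf 1,0)$ and by $z^*_{m+1}=(z_m^*,z_m^*,0)$.

Say that a field has *level $m$* if it equals $a+\alpha I$ off $U$ and $S_m(z(x),p)$ on $U$, where $z:U\to Z_m$ is smooth and equals $z_m^*$ outside a compact subset of $U$.

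By Theorem 3.1, choose a laminate $S_m(z,\cdot)$ close to (3.7). Let $\tilde\phi\in C_c^\infty(U)$ take values in $[0,1]$ and equal one on the support of $\phi$. The map

$$x\mapsto\big(z_m^*+\tilde\phi(x)(z-z_m^*),\ z_m^*,\ \phi(x)\big)$$

defines a field of level $m+1$ which is uniformly as close to $M$ as we wish.

It remains to lower the level. Take a field of any level $m+1$, defined by $(z^1(x),z^2(x),t(x))$, and finitely many regular test functions. Let $\omega(t,y)=\int_0^t\vartheta(y-y')dy'$, where $\vartheta$ is a periodic mollifier. Then $\omega$ is smooth and takes values in $[0,1]$. It approximates the indicator of $[0,t]$ in $L^1([0,1],dy)$, uniformly in $t$. Put

$$\Gamma(x,y,p)=S_m\big(z^2(x)+\omega(t(x),y)(z^1(x)-z^2(x)),\,p\big),\qquad n=n_m .$$

By (3.2), $\bar\Gamma$ is uniformly close to the given field if the mollifier is narrow. The field $\Gamma(x,n'x/\varepsilon,p)$ has level $m$. Thus (4.2) lowers the level by one, at the price of modifying the test functions and making an arbitrarily small error. Finitely many such steps reach level zero. Q.E.D.

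The last layer of oscillation distinguishes the diffusion from the chain.

**Theorem 4.1.** *Assume (A2.1), and let $M$ be given by (4.1). Let $\mathcal F\subset C_c^\infty$ be finite, $\theta>0$ and $\varepsilon_0\in(0,1]$. There are a smooth $\hat a\in\mathcal D$, equal to $a$ outside a compact subset of $U$, and numbers $\varepsilon,\bar\Delta\in(0,\varepsilon_0]$ with the following property. Let $a^*\in\mathcal D$ equal $\hat a$ outside a possibly empty ball $B(\rho)$ disjoint from $U$. Then*

$$|\langle\nu,\mathcal L_{M(\alpha,s)}f\rangle|\le\theta+r\Lambda\|f\|_2\,\nu(B(\rho)) \tag{4.3}$$

*for all $f\in\mathcal F$, $\alpha\in A_0$ and $\nu\in\mathcal I(a^*+\alpha I,\Delta)$, in each of the two cases*

$$s=1,\ \ 0\le\Delta\le\bar\Delta;\qquad\qquad s=0,\ \ \Delta=\varepsilon .$$

**Proof.** Apply Lemma 4.1 with $\theta/2$, and write $z(x)=(D(x),\psi(x))$. Define

$$\hat a_i(x)=D_i(x)+\psi_i(x)\cos(2\pi x_i/\varepsilon).$$

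Every modification of $f$ equals $f$ on $B(\rho)$. So replacing $\hat a$ by $a^*$ in the generator, applied to any modification, contributes at most the last term of (4.3).

Let $s=0$. Then $S_0=D+\alpha\mathbf 1$, and

$$\mathcal L_{\hat a+\alpha I}\tilde f-\mathcal L_{S_0}\tilde f=\tfrac12\sum_i\psi_i\tilde f_{x_ix_i}\cos(2\pi x_i/\varepsilon).$$

For $\Delta=\varepsilon$, the $\nu$-integral of the right side is $O(\sqrt\varepsilon)$ by (2.6). Also $\langle\nu,\mathcal L_{a^*+\alpha I}\tilde f\rangle=O(\sqrt\varepsilon)$ by (2.4). The constants are uniform, because $\tilde f$ and $\psi$ do not depend on $\varepsilon$ or $a^*$. This proves the case $s=0$ for all small $\varepsilon$.

Let $s=1$. The harmonic mean over $y$ of $D_i+\alpha+\psi_i\cos2\pi y$ is $[(D_i+\alpha)^2-\psi_i^2]^{1/2}=(S_0)_i$. Hence there are periodic $\chi^i$ with mean zero such that

$$\chi^i_{yy}=\Big(\frac{(S_0)_i}{D_i+\alpha+\psi_i\cos2\pi y}-1\Big)\tilde f_{x_ix_i}.$$

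As in (4.2), the modification $f^\varepsilon=\tilde f+\varepsilon^2\sum_i\chi^i(x,x_i/\varepsilon,p)$ satisfies $\mathcal L_{\hat a+\alpha I}f^\varepsilon-\mathcal L_{S_0}\tilde f=O(\varepsilon)$. Fix $\varepsilon$ so small that this error is at most $\theta/4$ and the case $s=0$ holds. Then choose $\bar\Delta$ so that $K\bar\Delta^{1/2}\|f^\varepsilon\|_3\le\theta/4$ for all $f$ and $\alpha$, and use (2.4). Q.E.D.

## 5. The Example and Its Discrete Time Approximation

**Theorem 5.1.** *Let $r\ge3$ and assume (A2.1)–(A2.2). There are a constant $\Lambda$ depending only on $r$, a number $\alpha_1>0$ and a compact interval $J$ of positive length with the following property. For each continuous $g:A_0=[0,\alpha_1]\to J$ there is a diagonal field $a$, with entries in $[1/\Lambda,\Lambda]$, smooth off the origin and equal to $I$ off $B(1)$, such that:*

(a) *For each $\alpha\in A_0$, (1.2) has a unique weak solution for every initial law, it has a unique invariant probability, and $\bar k(\alpha)=g(\alpha)$.*

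(b) *$\bar k^\Delta\in C^1(A_0)$ for $0<\Delta\le1$, and $\bar k^\Delta\to g$ uniformly as $\Delta\to0$.*

(c) *There are $\Delta_j\to0$ such that every subinterval of $A_0$ of length $1/j$ contains a local minimum of $\bar k^{\Delta_j}$, a point where the derivative $\bar k_\alpha^{\Delta_j}$ exceeds $j$, and a point where it is below $-j$. For all $\alpha_0$ in a dense $G_\delta$ subset of $A_0$,*

$$\limsup_j\bar k_\alpha^{\Delta_j}(\alpha_0)=+\infty,\qquad\liminf_j\bar k_\alpha^{\Delta_j}(\alpha_0)=-\infty .$$

**Proof.** *Step 1: the constants.* Take $\Lambda$ and $c$ from Theorem 3.1. Fix a nonzero smooth $\phi$ with values in $[0,1]$ and compact support in $\{1/2<|x|<1\}$. By Lemma 2.1, there is $q(\rho)>0$ such that

$$\langle\mu_M,\phi(\cdot/\rho)\rangle\ge q(\rho)\quad\text{for every smooth admissible }M.$$

We construct radii $\rho_j$ and smooth fields $a_j\in\mathcal D$ which equal $I$ on $B(\rho_j)$ and off $B(1)$. Write $\mu_j(\alpha)$ and $\bar k_j(\alpha)$ for the invariant measure and cost of $a_j+\alpha I$. The induction hypothesis is

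$$|\bar k_j(\alpha)/g(\alpha)-1|\le c\,q(\rho_j)/2,\qquad\alpha\in A_0. \tag{5.1}$$

Start with $a_1=I$ and $\rho_1=1$. The function $\bar k_1$ is positive and continuous. Decrease $\alpha_1$, and choose a short interval $J\subset(0,\infty)$ about $\bar k_1(0)$, so that (5.1) holds for $j=1$ and every $g$ with values in $J$.

*Step 2: the ideal correction.* Suppose that (5.1) holds. Choose $0<\gamma_j\le1/j$ so small that every $G$ with $|G-g|\le\gamma_j$ is positive and satisfies $|\bar k_j/G-1|\le c\,q(\rho_j)$. Choose $N_j\ge4\pi j/\gamma_j$ so large that $g$ varies by at most $\gamma_j/2$ on intervals of length $\pi/N_j$. Put $\phi_j=\phi(\cdot/\rho_j)$ and

$$G(\alpha,s)=g(\alpha)+(1-s)\gamma_j\sin N_j\alpha,\qquad h(p)=\frac{\bar k_j(\alpha)/G(p)-1}{\langle\mu_j(\alpha),\phi_j\rangle}.$$

Then $|h|\le c$, and $h$ is continuous by Lemma 2.3.

Define $M$ by (4.1), using $a_j$, $\phi_j$ and $U_j=\{\rho_j/2<|x|<\rho_j\}$. Since $b=0$ on $U_j$, we have $(1+h\phi_j)\mathcal L_M=\mathcal L_{a_j+\alpha I}$. Thus $\mu_{M(p)}$ is proportional to $(1+h\phi_j)\mu_j(\alpha)$. Since $k=0$ on $U_j$,

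$$\langle\mu_{M(p)},k\rangle=\frac{\bar k_j(\alpha)}{1+h(p)\langle\mu_j(\alpha),\phi_j\rangle}=G(p). \tag{5.2}$$

*Step 3: the actual correction.* Make the following choices, in this order.

1. Take $(\mathcal F,\theta)$ from Lemma 2.3, for $M$ and $\eta=\gamma_j/4$. Put $C_{\mathcal F}=r\Lambda\max_{f\in\mathcal F}\|f\|_2$.
2. Choose $0<\rho_{j+1}\le\rho_j^3/4$ with $C_{\mathcal F}K\rho_{j+1}\le\theta/4$.
3. Choose $0<\varepsilon_0\le1/j$ with $C_{\mathcal F}K_{\rho_{j+1}}\sqrt{\varepsilon_0}\le\theta/4$.
4. Take $(\mathcal F',\theta')$ from Lemma 2.3, for $M$ and $\eta=c\,q(\rho_{j+1})(\min J)/2$.
5. Apply Theorem 4.1 with $\mathcal F\cup\mathcal F'$, tolerance $\min(\theta/2,\theta')$, and $\varepsilon_0$. Set $a_{j+1}=\hat a$, $\Delta_j=\varepsilon$ and $\bar\Delta_j=\bar\Delta$.

Use (4.3) with $a^*=a_{j+1}$, an empty ball, $s=1$ and $\Delta=0$. By choice 4 and (5.2), this gives (5.1) for $j+1$. Also $a_{j+1}=I$ on $B(\rho_j/2)$. The induction is complete.

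Define $a=\lim a_j$ off the origin, and $a(0)=I$. Then $a=a_{j+1}$ off $B(\rho_{j+1})$, so $a$ is smooth off the origin. Use (4.3) at stage $j$ with $a^*=a$ and $\rho=\rho_{j+1}$. By (2.5) and choices 2 and 3, its right side is at most $\theta$ for $f\in\mathcal F$. Choice 1 and (5.2) now give, for all $j$ and $\alpha$,

$$|\langle\nu,k\rangle-g(\alpha)|\le\gamma_j/4,\qquad\nu\in\mathcal I(a+\alpha I,\Delta),\ \ 0\le\Delta\le\bar\Delta_j, \tag{5.3}$$

$$|\bar k^{\Delta_j}(\alpha)-g(\alpha)-\gamma_j\sin N_j\alpha|\le\gamma_j/4. \tag{5.4}$$

*Step 4: proof of (a) and (b).* Lemma 2.2, applied to $a_j+\alpha I$, gives a solution of (1.2) for every initial law. Applied to the stationary solutions, it gives a stationary one.

Uniqueness is a case of the one-point theory of [9], but here it has a short direct proof. Fix $\lambda>0$ and $f\in C_c^\infty$. Let $W_j$ be the $\lambda$-resolvent of $f$ for the smooth field $a_{j+1}+\alpha I$. It is smooth, is bounded by $\|f\|_0/\lambda$, and solves $(\lambda-\mathcal L_{a_{j+1}+\alpha I})W_j=f$. On $B(\rho_j/2)$, the generator is $(1+\alpha)/2$ times the Laplacian. Interior estimates therefore give $|(W_j)_{xx}|\le C\rho_j^{-2}$ on $B(\rho_j/4)$, with $C$ independent of $j$. For any solution of (1.2), Itô's formula and (2.9) yield

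$$\Big|E\int_0^\infty e^{-\lambda t}f(x(t))dt-EW_j(x(0))\Big|\le C'\rho_j^{-2}\rho_{j+1}\to0 .$$

Thus the initial law determines the one-dimensional distributions. This implies uniqueness in law and the Markov property [12, Theorem 4.4.2].

The uniqueness of the invariant probability and the differentiability of $\bar k^\Delta$ were shown in Section 2. The remaining assertions of (a) and (b) follow from (5.3).

*Step 5: proof of (c).* We have $4\pi/N_j\le1/j$. So an interval of length $1/j$ contains three points, spaced $\pi/N_j$ apart, at which $\sin N_j\alpha$ equals $1,-1,1$. By (5.4), $\bar k^{\Delta_j}$ first falls and then rises between these points, each time by at least

$$2\gamma_j-\gamma_j/2-\gamma_j/2=\gamma_j.$$

This gives a local minimum. The mean value theorem gives derivatives of both signs with magnitude at least $\gamma_jN_j/\pi\ge4j$.

For each $m$ and each choice of sign, the set $\bigcup_{j\ge m}\{\pm\bar k_\alpha^{\Delta_j}>m\}$ is therefore open and dense in $A_0$. Baire's theorem gives the last assertion. Q.E.D.

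The obstruction is already present, in quantitative form, for smooth coefficients.

**Corollary.** *Under the conditions of the theorem, there are $c'>0$, smooth fields $a^{(n)}\in\mathcal D$ and numbers $\alpha_n\downarrow0$ such that the ergodic costs for $a^{(n)}$ and $a^{(n)}+\alpha_nI$ differ by at least $c'$.*

**Proof.** Let $\alpha_n=\alpha_1/n$. Choose $g$ taking the two endpoint values of $J$ at $0$ and $\alpha_n$. The derivation of (5.3) also applies to $a^*=a_{j+1}$, so $\bar k_j\to g$ uniformly. Take $a^{(n)}=a_j$ for a large $j$. Q.E.D.

**Remark.** Part (c) concerns a constructed sequence of step sizes, and nothing is claimed about the derivatives at the other step sizes. No attempt has been made to minimize $\Lambda$.

## 6. The Role of the Assumptions

The next theorem uses only classical estimates. It is included to show that Theorem 5.1 cannot be extended to discontinuous $g$, to continuous $a$, or to the plane.

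**Theorem 6.1.** *Let $r\ge2$ and assume (A2.1)–(A2.2). Let $a$ be symmetric, with eigenvalues in $[1/\Lambda,\Lambda]$, continuous off the origin and equal to $I$ off $B(1)$. Suppose that, for each $\alpha\in A_0\subset[0,1]$, (1.2) is well posed and has a unique invariant probability. Then $\bar k$ is continuous. If $k$ is Lipschitz, and either $a$ is continuous at the origin or $r=2$, then $\bar k$ is Lipschitz.*

**Proof.** Continuity follows from (2.3) and Lemma 2.2, applied to stationary solutions. By the same argument, the costs for mollifications of $a$ converge to $\bar k$. So it suffices to find a Lipschitz bound which is uniform over the mollifications. These equal $I$ off $B(2)$. All constants below are uniform in the mollification and in $\alpha$.

Fix a large $R$. Itô's formula for $e^{Nx_1}$, with $N$ large, bounds the mean exit time from $B(R)$ by some $T$. Hence the exit occurs by time $2T$ with probability at least $1/2$. The process killed on reaching $\{|x|\le2\}$ has a positive continuous transition density which does not depend on $a$. By the strong Markov property, the laws at time $2T+1$ of the processes started in $B(R)$ have a common nonzero minorant.

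Harris's theorem [16] turns this minorization and (2.7) into geometric convergence in the norm with weight $1+|x|^2$, with constants depending only on those two conditions. Therefore $W(x)=\int_0^\infty[E_x^\alpha k(x(t))-\bar k(\alpha)]dt$ satisfies

$$\mathcal L_{a+\alpha I}W=\bar k(\alpha)-k,\qquad|W(x)|\le C(1+|x|^2).$$

We use three standard estimates.

- For $|x|\ge3$, Schauder estimates on balls of radius $1/|x|$ give $|W_x|+|W_{xx}|\le C|x|^4$.
- We have $\|W_{xx}\|_{L^r(B(3))}\le C$. For continuous $a$, this is the interior $W^{2,r}$ estimate, whose constant depends on $a$ only through its ellipticity and modulus of continuity [17, Theorem 9.11]. For $r=2$, it is the $W^{2,2}$ estimate, which needs only ellipticity [18].
- The invariant measures satisfy $\langle\mu,|F|I_{B(3)}\rangle\le C\|F\|_{L^r}$. This follows from Krylov's bound $E\int_0^\tau|F(x(t))|dt\le C\|F\|_{L^r}$, where $\tau$ is the exit time from $B(4)$ [19, Chapter 2]. Apply it to the successive passages from $\overline{B(3)}$ to $\partial B(4)$, whose mean number per unit time is bounded.

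All moments of the invariant measures are bounded, by the argument for (2.3). So we may integrate $\mathcal L_{a+\alpha'I}W$ against $\mu(\alpha')$, obtaining zero. This gives

$$\bar k(\alpha')-\bar k(\alpha)=\tfrac12(\alpha'-\alpha)\langle\mu(\alpha'),\operatorname{trace}W_{xx}\rangle .$$

The last factor is bounded by the three estimates. Q.E.D.
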